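# Unbiased Classification and Root-N Estimation for Short Panels with Group-Specific Slopes, Factors and Error Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a panel model in which each latent group has its own slope vector, its own factor subspace of dimension at most $d$, and its own unknown error distribution. Group membership and factor loadings may depend on the regressors in any way, and the errors may have any serial dependence. With a fixed number of periods $T$, individual units cannot be classified consistently. We show that they can nevertheless be classified without bias, by polynomials of bounded degree. For continuous regressors and $T\ge 2d+1$, this identifies the joint distribution of the data and the unit's slope, whatever the number of groups or regressors. The threshold is sharp. The number of distinct slopes can be selected consistently, and the slopes have a $\sqrt N$-consistent, asymptotically normal estimator. With a common slope and a relevance condition, the same conclusions hold for the factor subspaces and their number.

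## 1. Introduction

Interactive effects (Pesaran, 2006; Bai, 2009) and latent groups (Lin & Ng, 2012; Bonhomme & Manresa, 2015; Su, Shi & Phillips, 2016) are two leading descriptions of heterogeneity in panel data. Ando & Bai (2016) and Su & Ju (2018) combined them. Duan, Gao, Qu & Ng (2019) placed the loadings in a union of subspaces and separated the groups with the vanishing polynomials of Vidal, Ma & Sastry (2005).

The theory of these grouped models lets $T$ grow, so that each unit's group is eventually known. Yet Duan et al. report good simulation results at $T=6$, and their application has seven periods. They also leave the choice of the number of subspaces for future work. In so short a panel misclassification does not vanish, and it is not clear that the parameters are even identified.

Existing fixed-$T$ results cover parts of the model. Ahn, Lee & Schmidt (2013) treat a common slope and a single factor structure. Pooling the groups to use their method fails once the subspaces together span $\mathbb R^T$. Freyberger (2018) treats a nonparametric factor model with errors that are conditionally independent over time. Correlated random coefficient methods use at least as many periods as heterogeneous slopes (Arellano & Bonhomme, 2012; Botosaru & Powell, 2026). Nonparametric mixture methods use independence or a Markov property across periods (Hall & Zhou, 2003; Kasahara & Shimotsu, 2009).

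The closest work is Kitamura & Laage (2018). They identify mixtures of scalar regressions with unknown error laws, including a case with regressor-dependent weights, under conditions on generating functions at infinity. Their model has no unit-specific loadings, and their estimator has a nonparametric rate.

This paper gives a fixed-$T$ theory for the model in which slopes, factors and error laws all vary by group. There are four contributions.

(i) We construct a polynomial in one unit's data whose conditional mean is the indicator of its slope, multiplied by a nonzero polynomial in the regressors. The identity holds for every value of the loadings.

(ii) We deduce that $2d+1$ periods identify the joint law of outcomes, regressors and slope, and we show that $2d$ periods do not. The number of groups, the total number of factors and the number of regressors may all exceed $T$.

(iii) We show that finitely many moments determine the slopes, and we obtain a $\sqrt N$-consistent, asymptotically normal estimator.

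(iv) For the model of Duan et al., we select the number and dimensions of the subspaces consistently at fixed $T$ and estimate the subspaces at rate $\sqrt N$.

The method replaces the product of linear forms used in subspace clustering by a composition of differential operators. Removing effects through a moment identity is the idea of functional differencing (Bonhomme, 2012). González-Sanz, Mordant, Samperio & Sen (2025) correct vanishing polynomials for noise of known covariance. The operator algebra is classical (Ore, 1933; van der Put & Singer, 2003), and the use of ultraproducts to bound degrees follows van den Dries & Schmidt (1984).

Section 2 sets out the model. Section 3 presents the classifier and the estimator, and Section 4 their properties. Section 5 shows which conclusions cannot be improved. Section 6 treats the subspaces and nonlinear regression functions, and Section 7 concludes. Proofs are in the Supplementary Materials below.

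## 2. Model Description

We observe $N$ independent copies of $(y,x)\in\mathbb R^T\times\mathbb R^n$, where $x$ stacks a unit's regressors over all periods. The unit has a latent group $g$ and a latent loading $\lambda\in\mathbb R^d$, and

$$
y=B(\beta_g)x+F_g\lambda+\Big(\sum_{a=1}^d\lambda_a\Omega_{ga}\Big)^{1/2}\zeta+\varepsilon. \tag{1}
$$

There are at most $k$ groups, each of positive probability. The slope $\beta_j\in\mathbb R^p$, the $T\times d$ matrix $F_j$ and the symmetric matrices $\Omega_{ja}$ are unknown. The matrix under the square root is positive semidefinite almost surely. The map $B(\cdot)$ is known, and $S_j$ denotes the column space of $F_j$.

**Assumption A.** Given $(x,g,\lambda)$, the vectors $\zeta$ and $\varepsilon$ are independent, $\zeta\sim N(0,I_T)$, and $\varepsilon\sim Q_g$. The laws $Q_j$ on $\mathbb R^T$ are unknown.

**Assumption B.** The vector $x$ has a Lebesgue density.

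**Assumption C.** The slopes lie in an open semialgebraic set on which $B(\cdot)$ is polynomial and $\operatorname{rank}\{B(\beta)-B(\tilde\beta)\}\ge 2d+1$ for all $\beta\ne\tilde\beta$.

A set is semialgebraic if it is a finite Boolean combination of polynomial inequalities, and a function is semialgebraic if its graph is. Let $\mathcal P(k,r)$ be the class of models satisfying Assumptions A–C in which $x,\lambda,\varepsilon$ have finite moments of order $r$.

The law of $(g,\lambda)$ given $x$ is otherwise unrestricted. The $Q_j$ need not be centred, so grouped time effects are included at no cost in $d$. The term in $\zeta$ allows unit-specific variances that depend on the regressors.

**Remark 1:** In the static model $y_t=x_t'\beta_g+\cdots$, the difference in Assumption C has rank $T$. The assumption is then exactly $T\ge 2d+1$. The model of Duan et al. has a common slope and $\Omega_{ja}=0$, with $d$ the largest subspace dimension.

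**Remark 2:** Consider $y_t=\rho_gy_{t-1}+x_t'\gamma_g+\cdots$ with $\gamma_g\neq0$. Include $y_0$ in $x$, so that Assumptions A and B also apply to $y_0$. Solving the recursion gives (1), with transformed $F_j,\Omega_{ja},Q_j$.

The rank in Assumption C is again $T$. If $\gamma_c\ne\tilde\gamma_c$, the columns for regressor $c$ form a triangular matrix with nonzero diagonal. If $\gamma=\tilde\gamma$, $\gamma_c\neq0$ and $\rho\neq\tilde\rho$, the columns for $y_0,x_{1c},\dots,x_{T-1,c}$ do so.

## 3. Classification and Parameter Estimation

### 3.1 Unbiased Classification

Suppose first that there are two groups with different slopes, and that $\Omega_{ja}=0$. Let $e_j$ be the mean of $Q_j$ and take $w\perp S_1+S_2$. Given $(x,g,\lambda)$, the statistic $w'\{y-B(\beta_2)x-e_2\}$ has mean zero in group 2. In group 1 its mean is a function of $x$ alone, which is nonzero for a suitable $w$.

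With many groups, no vector is orthogonal to all the subspaces. Algebraic subspace clustering multiplies one linear form per subspace. Under noise this product has a bias that depends on both the loading and the group. The first theorem shows that the bias can be removed exactly.

**Theorem 1.** There is an integer $m(k)$, depending only on $(k,d,T,n)$, with the following property. Take at most $k$ groups satisfying Assumptions A and C, with each $Q_j$ having $m(k)$ finite moments. For every $b\in\mathbb R^p$ and $s\in\mathbb R^T$, there are polynomials $q(y,x)$ and $\omega(x)\not\equiv0$ of degree at most $m(k)$ such that

$$
E\{q(y,x)e^{\mathrm is'y}\mid x,g,\lambda\}=\omega(x)\,1\{\beta_g=b\}\,E\{e^{\mathrm is'y}\mid x,g,\lambda\}. \tag{2}
$$

These polynomials do not depend on the law of $(x,g,\lambda)$. They are real when $s=0$.

At $s=0$, Eq. (2) says that $q/\omega$ is conditionally unbiased for $1\{\beta_g=b\}$ wherever $\omega\neq0$. The polynomials depend on the unknown group parameters. However, the number of groups is arbitrary, so one classifier can be built for the groups of two competing models together. This is what yields identification.

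### 3.2 Estimation Procedure

Fix $m\ge m(2k)$, and let $\mu$ be the vector of moments of $(y,x)$ up to order $2m$. For a given number of groups, $\mu$ is a polynomial function $\mu(\vartheta)$ of a finite vector $\vartheta$. This vector lists, for each group:

- the parameters $\beta_j,F_j,\Omega_{ja}$;
- the moments of $Q_j$ of orders $1$ to $2m$;
- the functional $L_j(f)=E[f(x,\lambda)1\{g=j\}]$ on polynomials of degree at most $2m$.

Let $\Theta$ be the set of all real vectors of this form, with at most $k$ groups and admissible slopes, such that $\sum_jL_j(1)=1$ and

$$
L_j(\omega^2)>0\quad\text{for every nonzero polynomial }\omega(x)\text{ of degree at most }m. \tag{3}
$$

The entries are not required to be moments of actual distributions. By Assumption B, every model in $\mathcal P(k,2m)$ gives a point of $\Theta$.

Let $\kappa$ be the number of distinct slopes. Let $\boldsymbol b$ list them in lexicographic order, padded with zeros to length $kp$. Lemma 3 shows that $(\kappa,\boldsymbol b)=H(\mu)$ for a semialgebraic function $H$ on $\mathcal M=\mu(\Theta)$.

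Lemma 4 constructs closed semialgebraic sets $\overline{\mathcal M}=Z_0\supset Z_1\supset\dots\supset Z_R=\emptyset$, which do not depend on the data. Near any point of $\mathcal M\cap(Z_\nu\setminus Z_{\nu+1})$, the set $Z_\nu$ is a $C^2$ manifold contained in $\mathcal M$, and $H$ is $C^2$ on it.

**Step 1.** Compute the sample moments $\hat\mu$.

**Step 2.** Let $\hat\nu$ be the largest $\nu$ with $\operatorname{dist}(\hat\mu,Z_\nu)\le N^{-1/3}$.

**Step 3.** Let $\tilde\mu$ be the point of $Z_{\hat\nu}$ nearest to $\hat\mu$, breaking ties lexicographically.

**Step 4.** Report $(\hat\kappa,\hat{\boldsymbol b})=H(\tilde\mu)$. If any step is undefined, report a fixed default.

**Remark 3:** The integer $m(k)$, the function $H$ and the sets $Z_\nu$ can in principle be computed by quantifier elimination. We have no closed-form bound on $m(k)$, and we do not claim that the procedure is computationally efficient.

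## 4. Identification and Asymptotic Properties

### 4.1 Identification of the slopes and their groups

**Theorem 2.** Let $m\ge m(2k)$.

(i) Two models in $\mathcal P(k,m)$ with the same law of $(y,x)$ have the same law of $(y,x,\beta_g)$.

(ii) Two models in $\mathcal P(k,2m)$ with the same moments of $(y,x)$ up to order $2m$ have the same set of slopes.

Part (i) identifies the number of distinct slopes, their values, the probabilities $P(\beta_g=b\mid x)$ and the posterior probabilities $P(\beta_g=b\mid y,x)$. The optimal rule for classifying units by slope is therefore identified too. Among models with all moments finite, no upper bound on the number of groups is needed. When $d=0$, one period suffices.

### 4.2 Limit distribution of the estimators

**Theorem 3.** Let $m\ge m(2k)$.

(i) For every model in $\mathcal P(k,4m)$, as $N\to\infty$ with $T$ fixed,

$$
P(\hat\kappa=\kappa)\to1,\qquad \sqrt N(\hat{\boldsymbol b}-\boldsymbol b)\to^d N(0,V).
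$$

The matrix $V$, which may be singular, has a consistent plug-in estimator.

(ii) Fix the number of groups. Let $\Theta_0$ be the corresponding part of $\Theta$, possibly subject to linear restrictions such as equal slopes or $\Omega_{ja}=0$. For all $\vartheta\in\Theta_0$ outside a semialgebraic subset of lower dimension, the convergence in (i) is locally uniform in the following sense.

It holds along every sequence of models with $\vartheta_N\in\Theta_0$ and $\vartheta_N\to\vartheta$, when $\hat{\boldsymbol b}$ is centred at the slopes of the $N$th model. The sequence is required to have bounded moments of $(x,\lambda,\varepsilon)$ of order $4m+1$, and convergent covariance matrices for the monomials averaged in $\hat\mu$.

The next result is uniform over the exceptional points as well. Write $D_H$ for the Hausdorff distance between the estimated and true sets of slopes.

**Theorem 4.** Let $\Theta_c\subset\Theta$ be compact and semialgebraic, and let $\hat\vartheta$ minimize $\|\hat\mu-\mu(\vartheta)\|$ over $\Theta_c$. There is $\gamma>0$ such that the slopes of $\hat\vartheta$ satisfy $E D_H=O(N^{-\gamma})$. The bound is uniform over models with $\vartheta\in\Theta_c$ and a common bound on the moments of order $4m$.

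Theorems 1 and 2 are proved in S2, and Theorems 3 and 4 in S3.

## 5. Sharpness of the Results

### 5.1 Setting 1: too few periods

Suppose that $B(\tilde\beta)-B(\beta)$ has rank at most $2d$. Write it as $FC-\tilde F\tilde C$, with $F,\tilde F$ of size $T\times d$. Then

$$
B(\beta)x+F(Cx)+\varepsilon=B(\tilde\beta)x+\tilde F(\tilde Cx)+\varepsilon .
$$

These are two one-group models with the same data and different slopes. The rank condition in Assumption C is therefore necessary. In the static model, identification fails for every $T\le2d$.

### 5.2 Setting 2: mean independence only

Take $T=1$ and $d=0$. Let $x$ be uniform on $[-1,1]$ and let $y\sim N(0,1)$ be independent of $x$. This is a one-group model with slope zero.

Now draw $g=\pm1$ with $P(g=1\mid y,x)=\{1+x\operatorname{sgn}(y)\}/2$. Then $E(y\mid x,g)=gx\sqrt{2/\pi}$. The same data thus have two nonzero slopes and errors with conditional mean zero. Assumption A cannot be replaced by mean independence.

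### 5.3 Setting 3: merging slopes

Keep $T$, $d$ and $x$ as in Setting 2, and use standard normal errors. Compare one group of slope $0$ with two equally likely groups of slopes $\pm\delta$, assigned independently of $x$. The $\chi^2$ divergence per unit is $E\cosh(\delta^2x^2)-1=O(\delta^4)$.

By Le Cam's two-point bound, no estimator has $ED_H=o(N^{-1/4})$ uniformly. Hence the rate in Theorem 3(i) cannot be made uniform. This gap is familiar from parametric mixtures (Chen, 1995; Heinrich & Kahn, 2018).

## 6. Model Selection and Possible Extensions

### 6.1 The number and dimensions of the subspaces

Consider the model of Duan et al., with a common slope and $\Omega_{ja}=0$. The error laws may still differ across groups.

Loadings that are independent of $x$ within a group can be absorbed into $Q_j$. Recovering the subspaces therefore needs a relevance condition.

**Assumption D.** Let $f_j$ be polynomials on $\mathbb R^T$ of degree at most $m$, one for each group, such that some $f_j$ is not identically zero on $S_j$. Then $E\{f_g(F_g\lambda)\pi(x)\}\ne0$ for some polynomial $\pi$ of degree at most $m$.

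This asks for full row rank of a matrix with at most $k\binom{m+d}{d}$ rows and $\binom{m+n}{n}$ columns. Since $n>2d$, there are more columns than rows when $m$ is large.

**Theorem 5.** Let $m\ge m(2k)$, and consider models in $\mathcal P(k,4m)$ with a common slope and $\Omega_{ja}=0$.

(i) If a model satisfies Assumption D, then $U=\bigcup_jS_j$ is contained in the corresponding union of every model with the same moments up to order $2m$.

(ii) Steps 1–4, applied to the class satisfying Assumption D, select the number and dimensions of the maximal subspaces in $U$ with probability tending to one. The estimators of their projection matrices and of the slope are jointly $\sqrt N$-consistent and asymptotically normal.

If no group's subspace is contained in another's, part (ii) recovers the number of groups and every $S_j$. With heterogeneous slopes, Theorem 2 identifies the law of the data within each slope class, and part (i) then applies class by class.

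### 6.2 Nonlinear regression functions

Let $\mathcal R$ be a class of measurable maps from $\mathbb R^n$ to $\mathbb R^T$. Assume that $w'\{r(x)-\tilde r(x)\}$ has no atoms whenever $r\neq\tilde r$ belong to $\mathcal R$ and $w\ne0$. Under Assumption B, one example is the class of all maps $(h(x_1),\dots,h(x_T))$ with $h$ real analytic and $h(0)=0$.

**Theorem 6.** Let $T\ge2d+1$. Consider models $y=r_g(x)+F_g\lambda+\varepsilon$ with finitely many groups and $r_j\in\mathcal R$. Suppose that Assumption A holds and that $\lambda$ and $\varepsilon$ have all moments finite. Then the law of $(y,x)$ determines the law of $(y,x,r_g)$.

Theorems 5 and 6 are proved in S4.

## 7. Concluding Remarks

Consistent classification of units is not needed to learn a grouped factor model. Unbiased classification is enough, and it is available once the number of periods exceeds twice the dimension of a single group's loadings. More groups call for higher moments, but not for a longer panel.

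Three questions remain open: a useful explicit bound on $m(k)$, a practical algorithm with the guarantees of Theorem 3, and the treatment of regressors that respond to past errors.

## Supplementary Materials

### S1. Algebraic results

Let $\mathbb K$ be a field with commuting derivations $\partial_1,\dots,\partial_T$. Let $\mathcal D=\mathbb K[\partial_1,\dots,\partial_T]$ be the ring of differential operators with coefficients in $\mathbb K$.

For each $j$, take $\psi_j\in\mathbb K^d$, and take $v_j\in\mathbb K^T$ with $\partial_tv_j=0$ for all $t$. Let $M_j$ be the polynomial ring $\mathbb K[\lambda]$, on which $\partial_t$ acts by

$$
\xi\longmapsto\partial_t\xi+(v_{jt}+\lambda'\partial_t\psi_j)\,\xi . \tag{4}
$$

Here $\partial_t\xi$ is taken coefficient by coefficient. The maps (4) commute and obey the Leibniz rule, so $M_j$ is a left $\mathcal D$-module. When $\partial_t=\partial/\partial z_t$, Eq. (4) is the rule for differentiating $\xi\exp(z'v_j+\lambda'\psi_j)$.

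**Lemma 1.** Let $J\subset\{1,\dots,k\}$. Suppose that for each $j\in J$ and $l\notin J$ there is $w\in\mathbb K^T$ such that $D=\sum_tw_t\partial_t$ satisfies:

(a) $D\psi_j=D\psi_l=0$;

(b) the equation $Df=w'(v_j-v_l)f$ has no nonzero solution $f\in\mathbb K$.

Then, for any $\xi_1\in M_1,\dots,\xi_k\in M_k$, there is $A\in\mathcal D$ with $A\xi_j=1\{j\in J\}\,\xi_j$ for all $j$.

*Proof.* **One group against one.** Fix $j\in J$, $l\notin J$ and any $\xi\in M_j$, $\eta\in M_l$. We find an operator that fixes $\xi$ and annihilates $\eta$.

Let $\mathcal O\subset\mathcal D$ be the subring generated by $\mathbb K$ and $D$. Let $E_j$ be the $\mathcal O$-module $\mathbb K$ on which $D$ acts by $f\mapsto Df+(w'v_j)f$, and define $E_l$ likewise. Both modules have dimension one over $\mathbb K$, so both are simple.

By (a), $D$ acts on $M_j$ separately on the coefficient of each monomial in $\lambda$. Thus $M_j$ is a direct sum of copies of $E_j$, and likewise $M_l$ is a direct sum of copies of $E_l$.

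An isomorphism $E_j\to E_l$ would be multiplication by some $f\ne0$ satisfying $Df+(w'v_l)f=(w'v_j)f$. By (b), there is none.

Let $I$ and $I'$ be the left ideals of $\mathcal O$ that annihilate $\xi$ and $\eta$. The module $\mathcal O/(I+I')$ is a quotient of $\mathcal O\xi\subset M_j$ and also of $\mathcal O\eta\subset M_l$. Submodules and quotients of a direct sum of copies of a simple module are again such sums. Hence $\mathcal O/(I+I')$ is a sum of copies of $E_j$ and also a sum of copies of $E_l$, so it is zero.

Write $1=P+P'$ with $P\in I$ and $P'\in I'$. Then $P'\xi=\xi$ and $P'\eta=0$.

**One group against many.** Fix $j\in J$ and any $\xi\in M_j$, and list the complement of $J$ as $l_1,\dots,l_r$. Put $A_0=1$ and $A_i=P_iA_{i-1}$, where $P_i$ fixes $\xi$ and annihilates $A_{i-1}\xi_{l_i}$. Then $A_r$ fixes $\xi$ and annihilates each $\xi_l$ with $l\notin J$. So $1-A_r$ annihilates $\xi$ and fixes each such $\xi_l$.

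**Many against many.** List $J$ as $j_1,\dots,j_u$. Put $C_0=1$ and $C_i=R_iC_{i-1}$, where $R_i$ annihilates $C_{i-1}\xi_{j_i}$ and fixes each $\xi_l$ with $l\notin J$. Then $A=1-C_u$ has the required property. ∎

Now let $\mathbb F$ be any field of characteristic zero, and let $z=(z_1,\dots,z_T)$. Take $B_j\in\mathbb F^{T\times n}$, $\varphi_j\in\mathbb F[[z]]$ and $\psi_j\in\mathbb F[[z]]^d$ with $\psi_j(0)=0$. Define

$$
G_j=\varphi_j(z)\exp\{z'B_jx+\lambda'\psi_j(z)\}\in\mathbb F[x,\lambda][[z]].
$$

For a polynomial $q=\sum_\alpha q_\alpha(x)y^\alpha$, put

$$
\mathcal T_jq=\sum_\alpha q_\alpha(x)\,\partial_z^\alpha G_j\big|_{z=0}.
$$

The map $\mathcal T_j$ is linear over $\mathbb F[x]$. The polynomial $\mathcal T_jq\in\mathbb F[x,\lambda]$ has degree at most $\deg q$. It involves only coefficients of $\varphi_j$ and $\psi_j$ of order at most $\deg q$.

**Proposition 1.** Suppose that $\operatorname{rank}(B_j-B_l)>2d$ for all $j\in J$ and $l\notin J$. Then there are polynomials $q(y,x)$ and $\omega(x)\neq0$ over $\mathbb F$ with

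$$
\mathcal T_jq=\omega(x)\,\varphi_j(0)\,1\{j\in J\}\quad\text{for all }j.
$$

*Proof.* Let $\mathbb L$ be the fraction field of $\mathbb F[[z]]$. Take $\mathbb K=\mathbb L(x)$, $\partial_t=\partial/\partial z_t$ and $v_j=B_jx$. We check the hypotheses of Lemma 1.

Fix $j\in J$ and $l\notin J$. Condition (a) consists of $2d$ linear equations for $w\in\mathbb L^T$, so its solution space has dimension at least $T-2d$. The left kernel of $B_j-B_l$ has dimension less than $T-2d$. Hence some solution $w$ has $w'(B_j-B_l)\ne0$.

Suppose that (b) fails for this $w$, with $f=P/Q$ and $P,Q\in\mathbb L[x]$ nonzero. Then

$$
Q\,DP-P\,DQ=\{w'(B_j-B_l)x\}\,PQ .
$$

The operator $D$ does not raise the degree in $x$, so the left side has degree at most $\deg P+\deg Q$. The right side has degree $\deg P+\deg Q+1$. This contradiction proves (b).

Apply Lemma 1 with $\xi_j=\varphi_j$ to obtain $A$. Choose a nonzero $\delta\in\mathbb F[[z]][x]$ such that the coefficients of $\delta A$ lie in $\mathbb F[[z]][x]$. By (4), the ordinary action of $\delta A$ on power series gives

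$$
(\delta A)G_j=\delta\,G_j\,1\{j\in J\}. \tag{5}
$$

Let $z^\alpha$ be a monomial of least total degree whose coefficient $\omega(x)$ in $\delta$ is nonzero. The coefficient of $z^\alpha$ on the right of (5) is $\omega(x)\varphi_j(0)1\{j\in J\}$. On the left it is a finite linear combination of Taylor coefficients of $G_j$, with weights in $\mathbb F[x]$ that do not depend on $j$. This combination is $\mathcal T_jq$ for a polynomial $q$. ∎

**Proposition 2.** Take groups $j=0,1,\dots,k$ with $B_j=0$ and $\psi_j(z)=F_j'z$. Suppose that $\varphi_0(0)\ne0$, and that the column space of $F_0$ lies in that of no $F_l$, $l\ge1$. Then there is a polynomial $q(y)$ with $\mathcal T_0q\ne0$ and $\mathcal T_lq=0$ for all $l\ge1$.

*Proof.* Take $\mathbb K=\mathbb L$. For $l\geq 1$, choose $w_l\in\mathbb F^T$ with $w_l'F_l=0$ and $w_l'F_0\ne0$, and put $D_l=\sum_tw_{lt}\partial_t$.

On $M_l$, the operator $D_l$ does not raise the degree in $\lambda$. For any $\xi\in M_l$, the elements $\xi,D_l\xi,D_l^2\xi,\dots$ are therefore linearly dependent over $\mathbb L$. So some monic polynomial in $D_l$ annihilates $\xi$.

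On $M_0$, a monic polynomial in $D_l$ of order $e$ multiplies the part of highest degree in $\lambda$ by $(w_l'F_0\lambda)^e\ne0$. It is therefore injective on $M_0$.

Compose such operators for $l=1,\dots,k$, choosing each to annihilate the current image of $\varphi_l$. The result $A$ annihilates every $\varphi_l$ with $l\ge1$, but not $\varphi_0$. After clearing denominators, $(\delta A)G_l=0$ for $l\geq1$ and $(\delta A)G_0\ne0$. Any nonzero Taylor coefficient of the last series defines $q$. ∎

**Lemma 2.** There is an integer $m(k)$, depending only on $(k,d,T,n)$, that bounds the degrees needed in Propositions 1 and 2 for all instances with at most $k$ groups, not counting group $0$.

*Proof.* Suppose not. Then, for one of the two propositions and each integer $\nu$, there is an instance over a field $\mathbb F_\nu$ with no solution of degree at most $\nu$. Pass to a subsequence on which the number of groups and the set $J$ are constant.

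Let $\mathbb F$ be the ultraproduct of the $\mathbb F_\nu$ along a nonprincipal ultrafilter. It is a field of characteristic zero. Form an instance over $\mathbb F$ coefficient by coefficient.

By Łoś's theorem, a finite Boolean combination of polynomial equations holds in $\mathbb F$ exactly when it holds on a set of indices belonging to the ultrafilter. The hypotheses of both propositions have this form, so the new instance has a solution, of some finite degree $m_0$.

Being a solution of degree at most $m_0$ is also a condition of this form, in finitely many coefficients. Thus infinitely many of the original instances have a solution of degree at most $m_0$. This is a contradiction. ∎

### S2. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Let $f_{ja}$ be column $a$ of $F_j$. Define $\chi_j$ by $\chi_{ja}(z)=f_{ja}'z+z'\Omega_{ja}z/2$. Given $(x,g=j,\lambda)$, the vector $y-\varepsilon$ is Gaussian, with generating function $\exp\{z'B(\beta_j)x+\lambda'\chi_j(z)\}$ for $z\in\mathbb C^T$.

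Put

$$
B_j=B(\beta_j),\qquad \psi_j(z)=\chi_j(\mathrm is+z)-\chi_j(\mathrm is),\qquad
\varphi_j(z)=\sum_{|\alpha|\le m(k)}\frac{z^\alpha}{\alpha!}\int u^\alpha e^{\mathrm is'u}\,Q_j(du).
$$

Also put $c_j=\exp\{\mathrm is'B_jx+\lambda'\chi_j(\mathrm is)\}$. By conditional independence and the binomial theorem, every $q$ of degree at most $m(k)$ satisfies

$$
E\{q(y,x)e^{\mathrm is'y}\mid x,g=j,\lambda\}=c_j\,\mathcal T_jq .
$$

In particular, $E\{e^{\mathrm is'y}\mid x,g=j,\lambda\}=c_j\varphi_j(0)$.

Take $J=\{j:\beta_j=b\}$. Assumption C gives the rank condition, so Proposition 1 and Lemma 2 yield (2). We use $\mathbb F=\mathbb R$ when $s=0$ and $\mathbb F=\mathbb C$ otherwise. ∎

*Proof of Theorem 2(i).* Pool the groups of the two models, giving at most $2k$ groups. Fix $b$ and $s$, and take $q$ and $\omega$ from Theorem 1 for the pooled list. Averaging (2) given $x$ shows that, in each model,

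$$
E\{q(y,x)e^{\mathrm is'y}\mid x\}=\omega(x)\,E[1\{\beta_g=b\}e^{\mathrm is'y}\mid x].
$$

The left side is the same in both models. By Assumption B, $\omega(x)\ne0$ almost surely. So the conditional expectations on the right agree almost surely.

This holds simultaneously for the finitely many slopes $b$ in the pooled list and for all rational $s$. Continuity in $s$ and uniqueness of Fourier transforms complete the proof. ∎

For $\vartheta\in\Theta$, define $\mathcal T_j$ as above with $s=0$, building $\varphi_j$ from the listed moments and $\varphi_j(0)=1$. The vector $\mu(\vartheta)$ assigns the value $\sum_jL_j(\mathcal T_jf)$ to each polynomial $f(y,x)$ of degree at most $2m$. The next lemma contains Theorem 2(ii).

**Lemma 3.** If $\vartheta,\tilde\vartheta\in\Theta$ and $\mu(\vartheta)=\mu(\tilde\vartheta)$, then they have the same set of slopes. Consequently $H$ is well defined and semialgebraic.

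*Proof.* Suppose that $b$ is a slope of $\vartheta$ but not of $\tilde\vartheta$. Apply Proposition 1 and Lemma 2 over $\mathbb R$ to the pooled groups, with $J=\{j:\beta_j=b\}$. The polynomial $\omega q$ has degree at most $2m$, and $\mathcal T_j(\omega q)=\omega^2\,1\{\beta_j=b\}$.

Its value under $\mu(\tilde\vartheta)$ is zero. Its value under $\mu(\vartheta)$ is $\sum_{j:\beta_j=b}L_j(\omega^2)$, which is positive by (3). This is a contradiction.

The graph of $H$ is a projection of a semialgebraic set. It is therefore semialgebraic, by the Tarski–Seidenberg theorem. ∎

### S3. Proofs of Theorems 3 and 4

We use three standard facts. The first two are in van den Dries & Miller (1996, Section 4). The third is Corollary 2.6.7 of Bochnak, Coste & Roy (1998).

- **Cell decomposition.** Given finitely many semialgebraic sets and semialgebraic functions on them, Euclidean space has a finite partition into semialgebraic $C^2$ submanifolds, called cells. Each given set is a union of cells, and each function is $C^2$ on every cell in its domain.
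- **Dimension.** If $C$ is nonempty and semialgebraic, then $\dim\overline C=\dim C$ and $\dim(\overline C\setminus C)<\dim C$.
- **Łojasiewicz inequality.** Let $f$ and $h$ be continuous semialgebraic functions on a compact semialgebraic set, and suppose that $f=0$ implies $h=0$. Then $|h|^L\le C|f|$ for some integer $L\ge1$ and some constant $C$.

**Lemma 4.** For any semialgebraic function $H$ on a semialgebraic set $\mathcal M$, sets $Z_\nu$ as described in Section 3.2 exist.

*Proof.* Start with $Z_0=\overline{\mathcal M}$. Given a nonempty $Z_\nu$, partition it into cells so that $\mathcal M\cap Z_\nu$ is a union of cells on which $H$ is $C^2$.

Take the union of the cells of dimension below $\dim Z_\nu$ and of the sets $\overline C\setminus C$ for the remaining cells $C$. Let $Z_{\nu+1}$ be its closure. Then $\dim Z_{\nu+1}<\dim Z_\nu$, so the construction terminates.

A point of $Z_\nu\setminus Z_{\nu+1}$ lies in one cell and in the closure of no other. Near that point, $Z_\nu$ coincides with this cell. If the point belongs to $\mathcal M$, so does the whole cell. ∎

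*Proof of Theorem 3.* (i) Let $\mu_0$ be the true moment vector, and let $\nu$ be the index with $\mu_0\in Z_\nu\setminus Z_{\nu+1}$. The central limit theorem gives $\sqrt N(\hat\mu-\mu_0)\to^dN(0,\Sigma)$.

Thus $\operatorname{dist}(\hat\mu,Z_\nu)=O_p(N^{-1/2})$, while $\mu_0$ is at positive distance from the closed set $Z_{\nu+1}$. Hence $P(\hat\nu=\nu)\to1$.

Any point of $Z_\nu$ nearest to $\mu$ lies within $2\|\mu-\mu_0\|$ of $\mu_0$. For $\mu$ close to $\mu_0$, it is therefore the projection of $\mu$ onto a $C^2$ manifold. This projection is unique and is a $C^1$ function of $\mu$. Its composition $\Psi$ with $H$ is $C^1$ on a neighbourhood of $\mu_0$.

With probability tending to one, $(\hat\kappa,\hat{\boldsymbol b})=\Psi(\hat\mu)$. Also $\Psi(\mu_0)=(\kappa,\boldsymbol b)$. The first coordinate of $\Psi$ is continuous and integer valued, so it is locally constant.

Let $\Gamma(\mu)$ be the Jacobian of the remaining coordinates. The delta method gives the normal limit, with $V=\Gamma(\mu_0)\Sigma\Gamma(\mu_0)'$. If $\hat\Sigma$ is the sample covariance matrix of the monomials, then $\Gamma(\hat\mu)\hat\Sigma\Gamma(\hat\mu)'$ is consistent for $V$.

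(ii) The set $\Theta_0$ is open in an affine space. The index $\nu(\vartheta)$ takes finitely many values and has semialgebraic level sets. Their boundaries in $\Theta_0$ have lower dimension, and outside these boundaries $\nu(\cdot)$ is locally constant.

At such a $\vartheta$, the vectors $\mu_N=\mu(\vartheta_N)$ eventually lie in $Z_\nu$, and they converge to $\mu(\vartheta)\notin Z_{\nu+1}$. Lyapunov's theorem gives the normal limit of $\sqrt N(\hat\mu-\mu_N)$, so again $P(\hat\nu=\nu)\to1$. Since $\Psi(\mu_N)=H(\mu_N)$ and $\Psi$ is $C^1$, the argument in (i) applies. ∎

*Proof of Theorem 4.* On $\Theta_c\times\Theta_c$, let $f=\|\mu(\vartheta)-\mu(\tilde\vartheta)\|$, and let $h$ be the Hausdorff distance between the two sets of slopes. Both functions are continuous and semialgebraic. By Lemma 3, $f=0$ implies $h=0$. Hence $h\le Cf^{1/L}$ for some $C$ and $L\geq 1$.

By the definition of $\hat\vartheta$, we have $\|\mu(\hat\vartheta)-\mu_0\|\le2\|\hat\mu-\mu_0\|$. Moreover $E\|\hat\mu-\mu_0\|^2=O(1/N)$ uniformly. Jensen's inequality gives the result with $\gamma=1/(2L)$. ∎

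### S4. Proofs of Theorems 5 and 6

*Proof of Theorem 5.* We argue for any $\vartheta,\tilde\vartheta\in\Theta$, each with a common slope and $\Omega_{ja}=0$, such that $\mu(\vartheta)=\mu(\tilde\vartheta)$. The expectation in Assumption D is read as $\sum_jL_j\{f_j(F_j\lambda)\pi(x)\}$. By Lemma 3, both have the same slope $\beta$.

Suppose that $\vartheta$ satisfies Assumption D, and that one of its subspaces $S_{j_0}$ is not contained in $\tilde U=\bigcup_l\tilde S_l$. Apply Proposition 2 and Lemma 2, with group $j_0$ as group $0$ and the groups of $\tilde\vartheta$ as the others. This gives a polynomial $q$ of degree at most $m$.

For any $\pi$ of degree at most $m$, consider $q\{y-B(\beta)x\}\pi(x)$. Its value under $\mu(\tilde\vartheta)$ is zero. Its value under $\mu(\vartheta)$ is $\sum_jL_j\{f_j(F_j\lambda)\pi(x)\}$, where

$$
f_j(u)=q(\partial_z)\{\varphi_j(z)e^{z'u}\}\big|_{z=0}.
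$$

The polynomial $f_{j_0}$ is not identically zero on $S_{j_0}$. By Assumption D, the value is nonzero for some $\pi$. This contradiction shows that $U\subset\tilde U$, which proves (i).

If both parameters satisfy Assumption D, then $U=\tilde U$. A real subspace contained in a finite union of subspaces lies in one of them, so $U$ determines its maximal members.

Assumption D is a semialgebraic condition on $\vartheta$. On the restricted parameter set, let $H$ list the slope, the number of maximal subspaces, their projection matrices in lexicographic order, and their dimensions, padded with zeros. Then $H$ is a well-defined semialgebraic function of $\mu$. Lemma 4 and the proof of Theorem 3(i) give (ii). ∎

*Proof of Theorem 6.* Pool the groups of two models with the same law of $(y,x)$. Fix a rational $s$. Define $\varphi_j$ as in the proof of Theorem 1, but without truncation, and put $\psi_j(z)=F_j'z$.

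Let $\mathbb K$ be the field generated over $\mathbb C$ by $z_1,\dots,z_T$ and by the $\varphi_j$ and all their partial derivatives. It is closed under differentiation, and its transcendence degree over $\mathbb C$ is at most countable.

For each pair $(j,l)$, choose a real $w\ne0$ orthogonal to $S_j+S_l$. This is possible because $T>2d$. Put $D=\sum_tw_t\partial_t$ and

$$
\mathcal E_{jl}=\{c\in\mathbb C: Df=cf\text{ for some nonzero }f\in\mathbb K\}.
$$

This set is countable. Indeed, let $c_1,\dots,c_u\in\mathcal E_{jl}$ be linearly independent over $\mathbb Q$, with solutions $f_1,\dots,f_u$. Distinct monomials in the $f_i$ are eigenvectors of $D$ with distinct eigenvalues, so they are linearly independent over $\mathbb C$. The $f_i$ are thus algebraically independent. It follows that $\mathcal E_{jl}$ spans a space of at most countable dimension over $\mathbb Q$.

By the condition on $\mathcal R$, almost every $x$ satisfies $w'\{r_j(x)-r_l(x)\}\notin\mathcal E_{jl}$ for all pairs with $r_j\ne r_l$. Fix such an $x$, and fix a function $r$ in the pooled list. Lemma 1 applies with $v_j=r_j(x)$ and $J=\{j:r_j=r\}$.

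Clear denominators and extract a coefficient as in (5). The weight $\omega$ is now a nonzero constant, and we divide by it. This gives a polynomial $q_x(y)$ such that, under the conditional law given $x$ in either model,

$$
E\{q_x(y)e^{\mathrm is'y}\mid x\}=E[1\{r_g=r\}e^{\mathrm is'y}\mid x].
$$

For almost every $x$, the two conditional laws of $y$ agree and have all moments finite. Hence the right sides agree. Letting $s$ range over the rational vectors and using Fourier uniqueness completes the proof. ∎
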